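# Nonparametric Quantile Forecasting in Stable Hierarchical State-Space Models with Sparse ReLU Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free guarantees for neural quantile regression usually assume that the conditional quantile is a hierarchical composition of low-dimensional smooth functions. This structure can be lost when a state is hidden or the forecast looks several steps ahead. We impose it only on the mechanism that generates the data: a nonlinear state-space model with a $k$-dimensional hidden state, intrinsic smoothness $\gamma^\star$, and unknown noise laws. We assume a regular quantile, an observation likelihood bounded below, exponential forgetting of the filter in Lipschitz norm, and exponential $\boldsymbol\beta$-mixing. Minimizing the check loss over sparse recurrent neural networks (SRNNs) of suitable size then estimates the quantile given the entire covariate history with $L_2$ error
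$$(k/n)^{\kappa},\qquad \kappa=\min\Big\{\frac{\gamma^\star}{2\gamma^\star+1},\ \frac14\Big\},$$
up to a logarithmic factor. For classes that allow interactions and have large enough constants, this exponent is minimax optimal in two regimes: for $\gamma^\star\le1/2$ and any sufficiently large fixed $k$, and for every $\gamma^\star$ when $k\to\infty$ subpolynomially. The ceiling $1/4$ is the price of not knowing the noise laws, since a model-based estimator avoids it when they are known.

## 1 Introduction

Quantile regression (QR) [Koenker and Bassett, 1978] is a basic tool for forecasting risk. Its neural versions have been analyzed by Shen et al. [2021] and Padilla et al. [2022], among others. The usual explanation of their success in high dimensions comes from mean regression. If the target is composed of smooth functions of few variables, the convergence rate is that of the hardest component [Bauer and Kohler, 2019, Schmidt-Hieber, 2020, Kohler and Langer, 2021].

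This theory now extends to recurrent neural networks (RNNs). Jiao et al. [2024] and Cai et al. [2026] treat Hölder regression functions of a fixed window. Yu et al. [2025], our starting point, show that RNN and SRNN quantile estimators attain the rate $n^{-\gamma^\star/(2\gamma^\star+1)}$, up to logarithms, when the conditional quantile is a hierarchical function of a fixed window. Kohler and Krzyżak [2020] and Deng et al. [2026] study states computed from the observations by a deterministic recursion, and Wieck-Sosa and Shalizi [2026] work with predictive-state representations. For generative regression, Chai et al. [2026] impose compositional structure on the quantile function, and Chen et al. [2026] impose it on the generator being fitted.

However, a simple mechanism need not produce a simple forecast. A forecast 30 days ahead, as in the application of Yu et al. [2025], integrates over future shocks. A forecast under stochastic volatility depends on the posterior law of a hidden state, which is an infinite-dimensional function of the whole past. RNNs are known to approximate such filters [Lo, 1994, Bishop and Bonilla, 2023], and minimax prediction is understood for finite hidden Markov models [Han et al., 2024]. To our knowledge, no minimax rate has been established for networks trained directly to forecast when the hidden state is continuous, stochastic and multidimensional. This paper establishes such rates.

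**Model.** Let $(\mathbf x_t,\mathbf z_t,y_t)_{t\in\mathbb Z}$ be stationary, with covariate $\mathbf x_t\in[0,1]^d$, hidden state $\mathbf z_t\in[0,1]^k$ and response $y_t\in\mathbb R$. Write $\mathcal X_t$ for the $\sigma$-algebra generated by $(\mathbf x_s)_{s\le t}$, and $\mathcal G_t$ for the one generated by $(\mathbf x_s,\mathbf z_s)_{s\le t}$. We suppose that
$$
\begin{aligned}
\mathbb P(\mathbf x_t\in d\mathbf x\mid\mathcal G_{t-1})&=g(\mathbf z_{t-1},\mathbf x)\,\nu_t(d\mathbf x),\\
\mathbf z_t&=\Phi(\mathbf z_{t-1},\mathbf x_t,\mathbf u_t),\\
\mathbb P(y_t\le y\mid\mathcal G_t)&=R(y\mid\mathbf z_t),\qquad |y|\le2,
\end{aligned}\tag{1.1}
$$
where
$$R(y\mid \mathbf z)=\int w(\mathbf z,\mathbf v)\,\mathbb 1\{\Psi(\mathbf z,\mathbf v)\le y\}\,\mu'(d\mathbf v).$$
The noise $\mathbf u_t\sim\mu$ is independent of $(\mathcal G_{t-1},\mathbf x_t)$, and $\mu,\mu'$ are arbitrary probability laws on $[0,1]^k$. The reference measure $\nu_t$ is any $\mathcal X_{t-1}$-measurable finite measure, so $g\equiv1$ allows covariates with their own unspecified dynamics. The response may be a future observation, and its tails are unrestricted.

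All these objects are unknown. From $\{(\mathbf x_t,y_t)\}_{t=1}^n$ we estimate the $\tau$-quantile of $y_t$ given $\mathcal X_t$, for fixed $\tau\in(0,1)$. We denote it by
$$q_t=f_0(\mathbf x_t,\mathbf x_{t-1},\dots).$$

**Example** (Nonlinear stochastic volatility)**.** Let $\mathbf z_t=\Phi(\mathbf z_{t-1},\mathbf u_t)$, and let returns follow
$$r_t=\phi_1(\mathbf z_{t-1})+\phi_2(\mathbf z_{t-1})e_t,\tag{1.2}$$
with independent Student-$t$ errors. Take $x_t=1/2+\arctan(r_t)/\pi$ and $y_t=r_{t+H}$. Then $q_t$ is the $H$-step value-at-risk forecast given all past returns.

**Contributions.** The results below hold under the assumptions stated in Sections 2 and 3.

- We show that an SRNN with $k(\varepsilon^{-2}+\varepsilon^{-1/\gamma^\star})$ nonzero weights, up to logarithms, approximates $f_0$ within $\varepsilon$. The network runs a particle filter. The number of particles and the cost of describing the dynamics add, whereas a direct implementation would multiply them.
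- We deduce that the SRNN estimator of Yu et al. [2025], with a logarithmic window and suitable size, has error $O((k/n)^\kappa\log^9n)$ for $d,k\le n$. It fits no state-space model. Given the constants in the assumptions, the implied constant does not depend on $d$ or $k$.
- We prove lower bounds that match the exponent in the two regimes described in the abstract. The second regime exhibits a phase transition at $\gamma^\star=1/2$, above which smoother dynamics no longer improve the exponent unless more is known about the noise.

**Notations.** The norm $\|\cdot\|_2$ is the $L_2$ norm under the stationary law of $(\mathbf x_t)_{t\le0}$. A function of $N$ covariates is evaluated at the most recent $N$, and an estimator is held fixed when this norm is computed. Lipschitz constants refer to the maximum norm. We write $\pi(\varphi)=\int\varphi\,d\pi$ and $[m]=\{1,\dots,m\}$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $\tau$ and the parameters $(l,\mathcal P,K)$ introduced below.

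## 2 Methodologies

### 2.1 Sparse RNNs

We use the architecture of Yu et al. [2025]. Let $\sigma(a)=\max\{a,0\}$. On input $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$, a network of width $W$ and depth $L$ computes vectors in $\mathbb R^W$ by
$$\mathbf h_0^{(t)}=B_0\mathbf x^{(t)},\qquad \mathbf h_i^{(t)}=\sigma\big(A_i\mathbf h_i^{(t-1)}+B_i\mathbf h_{i-1}^{(t)}+\mathbf c_i\big),\qquad \mathbf h_i^{(0)}=\mathbf 0,\quad i\in[L].$$
Its output at time $t$ is $\mathbf a^\top\mathbf h_L^{(t)}$. The class $\mathcal{SRNN}(W,L,s)$ consists of the time-$N$ outputs of networks that have at most $s$ nonzero parameters and whose outputs lie in $[-1,1]$ for all inputs and times. The magnitudes of the weights are unrestricted.

### 2.2 Nonparametric quantile regression

One constant $K\ge1$ appears in all our assumptions, and each assumption weakens as $K$ increases. Put $F_t(y)=\mathbb P(y_t\le y\mid\mathcal X_t)$.

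**Assumption 1** (Regular quantile)**.** For every $\mathbf z$, the function $R(\cdot\mid\mathbf z)$ is $K$-Lipschitz on $[-2,2]$. Almost surely, $|q_t|\le1$, $F_t(q_t)=\tau$, and
$$|F_t(y)-\tau|\ge|y-q_t|/K\qquad\text{for }|y|\le1.$$

These conditions play the role of the usual upper and lower density bounds in QR. With $\rho_\tau(a)=a(\tau-\mathbb 1\{a<0\})$, define
$$\mathcal R_n(f)=\frac1{n-N+1}\sum_{t=N}^n\rho_\tau\big(y_t-f(\mathbf x_{t-N+1},\dots,\mathbf x_t)\big).$$
Given a class $\mathcal F$, the estimator is any measurable $\widehat f\in\mathcal F$ with
$$\mathcal R_n(\widehat f)\le\inf_{f\in\mathcal F}\mathcal R_n(f)+1/n.\tag{2.1}$$

## 3 Statistical Theory

We first bound the approximation error, then derive the convergence rate, and finally give lower bounds.

### 3.1 Approximation error bounds

**Definition 1** (Hölder class)**.** Let $r$ be the largest integer strictly below $\beta$. A function on $\mathbb R^p$ belongs to $\mathcal C_p^\beta(K)$ if the supremum norms of its derivatives of orders $0,\dots,r$ and the $(\beta-r)$-Hölder constants of its derivatives of order $r$ sum to at most $K$.

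**Definition 2** (Hierarchical interaction model)**.** Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite. A *component* is a member of $\mathcal C^\beta_p(K)$ with $(\beta,p)\in\mathcal P$. A function in $\mathcal H^1(\mathcal P,K)$ applies a component to $p$ input coordinates. A function in $\mathcal H^l(\mathcal P,K)$ applies a component to $p$ functions in $\mathcal H^{l-1}(\mathcal P,K)$.

Let $p_{\max}$ be the largest $p$ occurring in $\mathcal P$, and put
$$\gamma^\star=\min_{(\beta,p)\in\mathcal P}\frac\beta p=\frac{\beta^\star}{p^\star},\qquad \gamma_\circ=\min\{\gamma^\star,1/2\},\qquad\kappa=\frac{\gamma_\circ}{2\gamma_\circ+1}.$$

**Assumption 2** (Hierarchical mechanism)**.** The functions $g,w,\Psi$ and the coordinates of $\Phi$ are restrictions to unit cubes of functions in $\mathcal H^l(\mathcal P,K)$. On these cubes, $g\ge1/K$, $w\ge0$, and $\Phi$ takes values in $[0,1]^k$.

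For a string $\mathbf X=(\mathbf x_1,\dots,\mathbf x_j)$ of covariate values, define
$$Q_{\mathbf x}\varphi(\mathbf z)=g(\mathbf z,\mathbf x)\int\varphi(\Phi(\mathbf z,\mathbf x,\mathbf u))\,\mu(d\mathbf u),\qquad Q_{\mathbf X}=Q_{\mathbf x_1}\cdots Q_{\mathbf x_j},\qquad P_{\mathbf X}\varphi=\frac{Q_{\mathbf X}\varphi}{Q_{\mathbf X}1}.$$
Thus $P_{\mathbf X}\varphi(\mathbf z)$ is the posterior mean of $\varphi$ after starting at $\mathbf z$ and observing $\mathbf X$. The empty string gives the identity.

**Assumption 3** (Forgetting)**.** For every string $\mathbf X$ of length $j\ge0$,
$$\operatorname{Lip}(P_{\mathbf X}\varphi)\le Ke^{-j/K}$$
whenever $\varphi=g(\cdot,\mathbf x)$ with $\mathbf x\in[0,1]^d$, or $\varphi=R(y\mid\cdot)$ with $|y|\le1$.

This assumption concerns only predictions of observable quantities. It does not require $\Phi$ to be a contraction. Section 4 verifies it in three settings.

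**Theorem 1.** Suppose Assumptions 1–3 hold. There is a constant $c_1$ with the following property. Let $b\in\mathbb N$, $\varepsilon=2^{-b}$, and
$$N\ge Kb,\qquad W\ge c_1k\varepsilon^{-1/\gamma_\circ}Nb^3,\qquad L\ge c_1Nb^3,\qquad s\ge c_1WL.$$
Then
$$\inf_{f\in\mathcal{SRNN}(W,L,s)}\|f-f_0\|_2\le c_1N\sqrt b\,\varepsilon.$$

**Remark 1.** The proof combines three ideas from different literatures.

- **Frozen simulation.** Fixing the random draws of a Monte Carlo method to obtain a network is the approach of Barron [1993] and Grohs et al. [2023]. We apply it to a particle filter [Gordon et al., 1993], using the telescoping analysis of Del Moral and Guionnet [2001].
- **Resampling by fixed wiring.** Without resampling, the variance can grow exponentially in $N$, which costs a power of $n$ when $N\asymp\log n$. We resample by rejection, as in Künsch [2005]. Once the draws are fixed, each particle needs wires from only $O(b)$ predecessors.
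- **One copy of the dynamics per time step.** Giving each of $\varepsilon^{-2}$ particles its own network for $\Phi$ costs $\varepsilon^{-2-1/\gamma^\star}$ weights and yields the exponent $\gamma^\star/(4\gamma^\star+1)<\kappa$. We instead route all particles through shared coefficient tables by sorting. This is the mass-production principle of circuit complexity [Uhlig, 1974, Paul, 1976].

### 3.2 Error bounds for QR estimators

Let $\boldsymbol\beta(i)$ be the total variation distance between the joint law of $(\mathbf x_t,y_t)_{t\le0}$ and $(\mathbf x_t,y_t)_{t\ge i}$ and the product of their laws.

**Assumption 4** (Mixing)**.** $\boldsymbol\beta(i)\le Ke^{-i/K}$ for all $i\ge1$.

The next oracle inequality follows the blocking and peeling argument of Yu et al. [2025]. We need a version that allows a growing window and a target with infinite memory. A class *has complexity $V\ge1$* if its $\delta$-covering number in $L_2(\Pi)$ is at most $(e/\delta)^V$ for all $\delta\in(0,1]$ and all finitely supported laws $\Pi$.

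**Theorem 2.** Suppose Assumption 1 holds. Let $\mathcal F$ be a pointwise measurable class of $[-1,1]$-valued functions of $N$ covariates, with complexity $V$. For integers $\ell\ge N$ and $n\ge4\ell$,
$$\mathbb E\|\widehat f-f_0\|_2\le C\Big\{\inf_{f\in\mathcal F}\|f-f_0\|_2+\sqrt{\frac{V\ell\log^3n}{n}}+n\boldsymbol\beta(\ell-N+1)\Big\}.$$

Combining Theorems 1 and 2 gives the main upper bound.

**Theorem 3.** Suppose Assumptions 1–4 hold, $n\ge3$, and $d,k\le n$. For a sufficiently large constant $c_2$, take
$$N=\lceil2K\log n\rceil,\quad L=\lceil c_2\log^4n\rceil,\quad W=\lceil c_2\,n(k/n)^{2\kappa}\log^4n\rceil,\quad s=\lceil c_2WL\rceil.$$
Then the estimator (2.1) over $\mathcal{SRNN}(W,L,s)$ satisfies
$$\mathbb E\|\widehat f-f_0\|_2\le C(k/n)^{\kappa}\log^9n.$$

For fixed $k$ and $\gamma^\star\le1/2$, this is the exponent that Yu et al. [2025] obtain when the quantile itself is hierarchical. In this range, hidden states, infinite memory and unknown noise laws together cost at most logarithms.

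### 3.3 Minimax lower bounds

Let $\mathfrak M_k$ be the class of processes (1.1) satisfying Assumptions 1–4, for given $(d,l,\mathcal P,K)$. Define
$$\mathfrak R_{n,k}=\inf_{\widetilde f}\sup_{\mathfrak M_k}\mathbb E\|\widetilde f-f_0\|_2,$$
where the infimum is over all estimators based on $n$ observations.

**Theorem 4.** Suppose $l\ge2$ and $p_{\max}\ge2$. For every $\eta>0$ there is $K_0(\eta)$, depending also on $(\mathcal P,\tau)$, such that for $K\ge K_0(\eta)$, $d\ge1$ and $4p_{\max}\le k\le n$,
$$\mathfrak R_{n,k}\ge c\,k^{-\eta}\max\Big\{(k/n)^{\gamma^\star/(2\gamma^\star+1)},\ \ (k/n)^{1/4}\,n^{-2\beta^\star/k}e^{-C\sqrt{\log n}}\Big\}.$$
The first bound holds even if $\mu$ and $\mu'$ are known to be uniform.

Theorems 3 and 4 immediately give the following.

**Corollary 1.** Fix $d$, $l\ge2$, $\mathcal P$ with $p_{\max}\ge2$, and $K\ge K_0(1)$.

(i) If $\gamma^\star\le1/2$ and $k\ge4p_{\max}$ is fixed, then $\mathfrak R_{n,k}$ is of order $n^{-\gamma^\star/(2\gamma^\star+1)}$ up to a logarithmic factor.

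(ii) If $k\to\infty$ and $k=n^{o(1)}$, then for every $\gamma^\star$,
$$\mathfrak R_{n,k}=n^{-\min\{\gamma^\star/(2\gamma^\star+1),\,1/4\}+o(1)}.$$

The SRNN estimator attains both rates.

When $k$ is a power of $n$ and $K\ge K_0(\eta)$, the two theorems also determine the joint dependence $(k/n)^\kappa$, within a factor $k^{\eta}n^{o(1)}$.

The second lower bound encodes an unknown mixture of ridge functions in the noise law. It adapts the sinusoidal packing of Klusowski and Barron [2017]. The next theorem shows that the unknown noise laws are necessary for this bound.

**Theorem 5.** Suppose Assumptions 1–4 hold, $n\ge3$, and $d,k\le n$. If $\mu$ and $\mu'$ are known, there is a finite class $\mathcal F$, depending on them, for which (2.1) satisfies
$$\mathbb E\|\widehat f-f_0\|_2\le C(k/n)^{\gamma^\star/(2\gamma^\star+1)}\log^3n.$$

## 4 Application

We check the assumptions in three settings. The horizon and dimensions are fixed here, and we enlarge $l$, $k$ and $K$ as needed. Smooth functions of at most three variables can be used as components without changing $\gamma^\star$, by adding a pair $(\beta,3)$ with large $\beta$ to $\mathcal P$.

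Assumptions 1 and 2 make $R(y\mid\cdot)$ Lipschitz for $|y|\le1$, because moving $\mathbf z$ by $\delta$ changes $w$ and $\Psi$ by at most $C\delta$. This settles the case $j=0$ of Assumption 3.

**Direct multi-step forecasts.** Consider the autoregression
$$x_t=\phi_1(\mathbf z_{t-1})+\phi_2(\mathbf z_{t-1})e_t,\qquad \mathbf z_t=(x_t,\dots,x_{t-m+1}).$$
Suppose the recursion preserves $[0,1]$, the functions $\phi_1,\phi_2$ are hierarchical, $\phi_2$ is bounded away from zero, and the i.i.d. errors are bounded with a bounded density. Let $y_t=x_{t+H}$.

Take $g=w=1$, let $\nu_t$ be the conditional law of $x_t$, let $\Phi$ be the shift, and let $\Psi$ iterate the recursion $H$ times. Assumption 2 holds, and the last innovation makes $R(\cdot\mid\mathbf z)$ Lipschitz. Assumption 3 holds because the initial state is erased after $m$ steps. If the remaining part of Assumption 1 and Assumption 4 also hold, Theorem 3 applies. For $\gamma^\star\le1/2$, direct forecasting at any fixed horizon therefore retains the one-step exponent.

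**Contractive recursions.** Suppose $\Phi$ is $\lambda$-Lipschitz in $\mathbf z$ with $\lambda<1$, and either $g\equiv1$ or $\Phi$ does not depend on $\mathbf u$. Running two initial states with the same noise gives $\operatorname{Lip}(P_{\mathbf X}\varphi)\le\lambda^j\operatorname{Lip}(\varphi)$, so Assumption 3 holds.

**Stochastic volatility.** In (1.2), let $\Phi,\phi_1,\phi_2$ be hierarchical, with $\phi_2$ positive and bounded away from zero. Suppose the hidden chain has a transition density $\varrho(\mathbf z,\mathbf z')\in[\underline\varrho,\bar\varrho]\subset(0,\infty)$ that is uniformly Lipschitz in $\mathbf z$. One instance is $\Phi_i(\mathbf z,\mathbf u)=u_i+a_i(\mathbf z)u_i(1-u_i)$, with hierarchical $|a_i|\le1/2$ and a positive Lipschitz noise density.

Let $\nu_t$ be the law of $1/2+\arctan(e_t)/\pi$. With $\alpha=\pi(x-1/2)$ and $\upsilon$ degrees of freedom,
$$g=\frac1{\phi_2}\left[\frac{\upsilon\cos^2\alpha+\sin^2\alpha}{\upsilon\cos^2\alpha+(\sin\alpha-\phi_1\cos\alpha)^2/\phi_2^2}\right]^{(\upsilon+1)/2}.$$
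This is a smooth positive function of $(\phi_1,\phi_2,x)$ on a compact set. Rescale the response so that $|q_t|\le1$. Take $w=1$ and let $\Psi$ simulate the response, clipping the last error at a level that does not affect the events $\{y_t\le y\}$, $|y|\le2$. Assumption 2 follows.

The Student density gives Assumption 1, and uniform ergodicity of the hidden chain gives Assumption 4. For Assumption 3, let $\mathbf X'$ be $\mathbf X$ without its first entry. Then $P_{\mathbf X}\varphi=\mathsf T P_{\mathbf X'}\varphi$ for the Markov kernel
$$\mathsf T(\mathbf z,d\mathbf z')\propto\varrho(\mathbf z,\mathbf z')\,Q_{\mathbf X'}1(\mathbf z')\,d\mathbf z'.$$
This kernel dominates $\underline\varrho/\bar\varrho$ times a fixed probability measure, so it contracts oscillations by the factor $1-\underline\varrho/\bar\varrho$. It is Lipschitz in total variation because $\log\varrho$ is Lipschitz in $\mathbf z$. Hence $\operatorname{Lip}(P_{\mathbf X}\varphi)=O((1-\underline\varrho/\bar\varrho)^{j-1})$, and all four assumptions hold.

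## 5 Conclusion

For the state-space models studied here, compositional structure in the mechanism is enough for a generic sparse network to learn the optimal quantile forecast. In the regimes of Corollary 1, no method that exploits the state-space model can achieve a better exponent.

For fixed $k$ and $\gamma^\star>1/2$, our bounds place the minimax exponent between $1/4$ and $1/4+2\beta^\star/k$ but do not determine it. We also do not know whether SRNNs attain the faster rate of Theorem 5 when the noise laws are simple. Our construction uses recurrence only to store the window, so it does not separate recurrent from sparse feedforward networks. Finally, the guarantees concern global minimizers, and their constants grow rapidly with $K$.

## Appendix

Appendix A proves the theorems, and Appendix B proves the lemmas used there.

## A Proofs of Theorems

A *circuit* is an acyclic network of two-input NOR gates, with constants and unrestricted fan-out. Its size counts gates and input bits, and its depth is the length of its longest path. Numbers are stored in binary fixed-point form, and an input equal to $1$ is read as $0.11\ldots$. On $O(b)$-bit numbers, addition, comparison and selection have size and depth $O(b)$, while multiplication has size and depth $O(b^2)$.

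### A.1 Proof of Theorem 1

We use three lemmas. The first evaluates one hierarchical function at many points at once.

**Lemma 1.** Let $h\in\mathcal H^l(\mathcal P,K)$ and $\varepsilon=2^{-b}$. There is a function $\widehat h$ on the unit cube, with values in $\varepsilon\mathbb Z\cap[-K,K]$, such that $\|\widehat h-h\|_\infty\le C\varepsilon$ and the following hold.

(i) It depends only on the first $b$ digits of at most $C$ coordinates. Apart from the indices of these coordinates, it is specified by $C\varepsilon^{-1/\gamma^\star}b$ bits.

(ii) A circuit of size $C\varepsilon^{-1/\gamma_\circ}b^3$ and depth $Cb^3$ evaluates $\widehat h$ at $\varepsilon^{-2}$ arbitrary inputs simultaneously.

**Lemma 2.** Suppose a circuit of size $S$ and depth $D$ takes as input the first $b$ digits of a fixed set of coordinates of each of $N$ covariates, and computes a function $G$ with values in $2^{-b}\mathbb Z\cap[-1,1]$. If $W\ge CS$, $L\ge C(D+b)$ and $s\ge CWL$, then
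$$\inf_{f\in\mathcal{SRNN}(W,L,s)}\|f-G\|_2=0.$$

**Lemma 3.** Under Assumptions 2 and 3, for every string $\mathbf X$, the function $h_{\mathbf X}=Q_{\mathbf X}1/Q_{\mathbf X}1(\mathbf 0)$ satisfies $1/C\le h_{\mathbf X}\le C$ and $\operatorname{Lip}(h_{\mathbf X})\le C$.

*Proof of Theorem 1.* We may assume $\varepsilon$ is smaller than any given constant, since otherwise the zero network suffices. Apply Lemma 1 to $g,w,\Psi$ and each coordinate of $\Phi$. Clip the coordinates of $\widehat\Phi$ to $[0,1-\varepsilon]$, and clip $\widehat w$ below at zero. All errors remain at most $C\varepsilon$, and $1/(2K)\le\widehat g\le K$.

**Step 1: A randomized forecast.** By stationarity we may work at time $N$, with window $\mathbf x_1,\dots,\mathbf x_N$. Put $M=\varepsilon^{-2}$ and $T=\lceil2K^2b\rceil$. Start from particles $\boldsymbol\xi_0^1=\dots=\boldsymbol\xi_0^M=\mathbf 0$. For $j\in[N]$ and $i\in[M]$, do the following with fresh independent draws.

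1. Draw $T$ pairs $(I,U)$, uniform on $[M]\times[0,K]$.
2. Let $I^*$ be the index in the first pair with $U\le\widehat g(\boldsymbol\xi_{j-1}^{I},\mathbf x_j)$. If there is no such pair, let $I^*=1$.
3. Draw $\mathbf u\sim\mu$ and set $\boldsymbol\xi_j^i=\widehat\Phi(\boldsymbol\xi_{j-1}^{I^*},\mathbf x_j,\mathbf u)$.

Then draw independent $\mathbf v^i\sim\mu'$ and form the nondecreasing function
$$\widehat F(y)=\frac1M\sum_{i=1}^M\widehat w(\boldsymbol\xi_N^i,\mathbf v^i)\,\mathbb 1\{\widehat\Psi(\boldsymbol\xi_N^i,\mathbf v^i)\le y\}.$$
Let $\widehat q$ be the smallest $y\in\varepsilon\mathbb Z\cap[-1,1]$ with $\widehat F(y)\ge\tau$, or $1$ if there is none.

The law of the draws does not depend on the covariates. We write $\mathbb P_*$, $\mathbb E_*$ and $\|\cdot\|_*$ for probability, expectation and $L_2$ norm over the draws, with the covariate history fixed.

**Step 2: Error in the distribution function.** Fix $|y|\le1$ and let $\varphi=R(y\mid\cdot)$, so that $0\le\varphi\le K$. For $\mathbf X_j=(\mathbf x_{j+1},\dots,\mathbf x_N)$, put $h_j=h_{\mathbf X_j}$ and $\psi_j=P_{\mathbf X_j}\varphi$. For a probability measure $\pi$, define a number $\Gamma_j(\pi)$ and an updated probability measure $\mathsf B_j\pi$ by
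$$\Gamma_j(\pi)=\frac{\pi(Q_{\mathbf X_j}\varphi)}{\pi(Q_{\mathbf X_j}1)}=\frac{\pi(h_j\psi_j)}{\pi(h_j)},\qquad (\mathsf B_j\pi)(\zeta)=\frac{\pi(Q_{\mathbf x_j}\zeta)}{\pi(Q_{\mathbf x_j}1)}.$$
These definitions give $\Gamma_j(\mathsf B_j\pi)=\Gamma_{j-1}(\pi)$ and $\Gamma_N(\pi)=\pi(\varphi)$.

Let $\pi_j$ be the law of $\mathbf z_j$ given $\mathcal X_j$. Given $\mathcal X_{j-1}$, the triple $(\mathbf z_{j-1},\mathbf x_j,\mathbf u_j)$ has law
$$\pi_{j-1}(d\mathbf z)\,g(\mathbf z,\mathbf x)\,\nu_j(d\mathbf x)\,\mu(d\mathbf u).$$
Bayes' formula gives $\pi_j=\mathsf B_j\pi_{j-1}$. Therefore $F_N(y)=\pi_N(\varphi)=\Gamma_0(\pi_0)$ is a weighted average of $\psi_0$. By Assumption 3,
$$|F_N(y)-\psi_0(\mathbf 0)|\le Ke^{-N/K}\le K\varepsilon.\tag{A.1}$$

Let $\widehat\pi_j$ be the empirical law of the particles at step $j$. Given the previous particles, the new ones are i.i.d. Each trial succeeds with probability at least $1/(2K^2)$, so all $T$ trials fail with probability at most $e^{-b}\le\varepsilon$. Conditional on a success, $I^*$ has probabilities proportional to $\widehat g(\boldsymbol\xi_{j-1}^i,\mathbf x_j)$.

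Since $g\ge1/K$, the law of $I^*$ is thus within $C\varepsilon$ in total variation of the law proportional to $g(\boldsymbol\xi_{j-1}^i,\mathbf x_j)$. Also $\|\widehat\Phi-\Phi\|_\infty\le C\varepsilon$. For a fixed function $\zeta$ with $\|\zeta\|_\infty+\operatorname{Lip}(\zeta)\le C$, the difference $\widehat\pi_j(\zeta)-(\mathsf B_j\widehat\pi_{j-1})(\zeta)$ therefore has conditional mean $O(\varepsilon)$ and conditional variance $O(1/M)$. Hence
$$\|\widehat\pi_j(\zeta)-(\mathsf B_j\widehat\pi_{j-1})(\zeta)\|_*\le C\varepsilon.$$

By Lemma 3 and Assumption 3, this applies to $\zeta=h_j$ and $\zeta=h_j\psi_j$. The denominator of $\Gamma_j$ is at least $1/C$, so
$$\|\Gamma_j(\widehat\pi_j)-\Gamma_{j-1}(\widehat\pi_{j-1})\|_*=\|\Gamma_j(\widehat\pi_j)-\Gamma_j(\mathsf B_j\widehat\pi_{j-1})\|_*\le C\varepsilon.$$
Summing over $j$ gives
$$\|\widehat\pi_N(\varphi)-\psi_0(\mathbf 0)\|_*\le CN\varepsilon.\tag{A.2}$$

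Given the final particles, $\widehat F(y)$ has variance at most $K^2/M$. Its conditional mean lies between
$$\widehat\pi_N\big(R(y-C\varepsilon\mid\cdot)\big)-C\varepsilon\quad\text{and}\quad\widehat\pi_N\big(R(y+C\varepsilon\mid\cdot)\big)+C\varepsilon.$$
By Assumption 1, this mean is within $C\varepsilon$ of $\widehat\pi_N(\varphi)$. Together with (A.1) and (A.2), this yields
$$\sup_{|y|\le1}\|\widehat F(y)-F_N(y)\|_*\le CN\varepsilon.\tag{A.3}$$

**Step 3: Error in the quantile.** Let $r\ge2\varepsilon$.

If $\widehat q>q_N+r$, then $y=q_N+r/2$ lies in $[-1,\widehat q-\varepsilon]$. Consequently $\widehat F(y)<\tau\le F_N(y)-r/(2K)$.

If $\widehat q<q_N-r$, then $y=q_N-r/2$ lies in $(\widehat q,1)$. Consequently $\widehat F(y)\ge\tau\ge F_N(y)+r/(2K)$.

Chebyshev's inequality and (A.3) give $\mathbb P_*(|\widehat q-q_N|>r)\le CN^2\varepsilon^2/r^2$. Since $|\widehat q-q_N|\le2$, integration yields
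$$\mathbb E_*(\widehat q-q_N)^2\le CN^2b\,\varepsilon^2\tag{A.4}$$
for almost every history. By Fubini's theorem, some realization of the draws makes $\widehat q$ a deterministic function $G$ of the window with $\|G-f_0\|_2\le CN\sqrt b\,\varepsilon$.

**Step 4: Size of the network.** With the draws fixed, the candidate indices $I$ specify wires. The thresholds $U$ and the digits of the noise variables are constants.

One filtering step makes $k+1$ uses of Lemma 1(ii), $MT$ comparisons with constants, and $MT$ selections between words of $kb$ bits. It therefore has size $Ck\varepsilon^{-1/\gamma_\circ}b^3$ and depth $Cb^3$.

The final step makes two more uses of Lemma 1(ii) and finds $\widehat q$ by binary search. Each of the $O(b)$ search rounds needs $M$ comparisons and a binary tree of additions, of total size $CMb$ and depth $Cb^2$.

At most $Ck$ coordinates of each covariate are read. Thus $G$ has a circuit of size $Ck\varepsilon^{-1/\gamma_\circ}Nb^3$ and depth $CNb^3$. Lemma 2 completes the proof. ∎

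### A.2 Proof of Theorem 2

For $f\in\mathcal F$, the expected loss of $f$ minus that of $f_0$, given $\mathcal X_t$, equals $\int_{q_t}^{f}(F_t(y)-\tau)\,dy$. By Assumption 1, it lies between $(f-q_t)^2/(2K)$ and $K(f-q_t)^2/2$.

Fix $f^*\in\mathcal F$ and put $\delta_a=\|f^*-f_0\|_2$. Let $\xi_f$ be the loss of $f$ minus the loss of $f^*$. It depends only on the window and the response, and it satisfies $|\xi_f|\le|f-f^*|\le2$ and $|\xi_f-\xi_{f'}|\le|f-f'|$. Writing $\mathsf P$ for the stationary expectation, we obtain
$$\mathsf P\xi_f\ge\frac{\|f-f^*\|_2^2}{4K}-K\delta_a^2.\tag{A.5}$$

Split $\{N,\dots,n\}$ into residue classes modulo $\ell$. Each has at least $n/(2\ell)$ elements, and successive windows in a class are $\ell-N+1$ time steps apart. By the coupling lemma of Berbee [1979], the window–response pairs in each class can be replaced by i.i.d. copies, with each pair changed with probability at most $\boldsymbol\beta(\ell-N+1)$.

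Let $\mathcal E$ be the event that no pair is changed, so that $\mathbb P(\mathcal E^c)\le n\boldsymbol\beta(\ell-N+1)$. Let $\widetilde{\mathsf P}_n$ be the empirical measure of all the copies.

We use Corollary 5.1 of Chernozhukov et al. [2014] in the following form. For $m$ i.i.d. observations and a class of complexity $V$ with envelope $2$ and second moments at most $r^2\le4$, the expected maximal deviation of the sample mean is at most
$$C\Big\{r\sqrt{V\log(2e/r)/m}+V\log(2e/r)/m\Big\}.$$
Put $\delta=\sqrt{V\ell\log n/n}$. We may assume $\delta\le1$. Applying this bound in each residue class and averaging gives, for $r\ge\delta$,
$$\mathbb E\sup_{\|f-f^*\|_2\le r}|(\widetilde{\mathsf P}_n-\mathsf P)\xi_f|\le Cr\delta.$$
Summing over dyadic shells, we find that
$$S_r=\sup_{f\in\mathcal F}\frac{|(\widetilde{\mathsf P}_n-\mathsf P)\xi_f|}{r^2+\|f-f^*\|_2^2}\quad\text{satisfies}\quad\mathbb ES_r\le C\sum_{i\ge0}\frac{2^ir\delta}{4^ir^2}\le\frac{C\delta}r.$$

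On $\mathcal E$, (2.1) gives $\widetilde{\mathsf P}_n\xi_{\widehat f}\le1/n\le r^2$. If also $S_r\le1/(8K)$, then (A.5) implies $\|\widehat f-f^*\|_2\le C(r+\delta_a)$. By Markov's inequality,
$$\mathbb P\big(\mathcal E\cap\{\|\widehat f-f^*\|_2>C(r+\delta_a)\}\big)\le C\delta/r.$$
Integrating over $r\in[\delta,2]$, and bounding the error by $2$ on $\mathcal E^c$, gives
$$\mathbb E\|\widehat f-f_0\|_2\le C\{\delta_a+\delta\log n+n\boldsymbol\beta(\ell-N+1)\}.$$
Taking the infimum over $f^*$ proves the theorem. ∎

### A.3 Proof of Theorem 3

**Lemma 4.** If $L\ge N$, the class $\mathcal{SRNN}(W,L,s)$ has complexity $CNsL\log(2sWLd)$.

*Proof of Theorem 3.* We may assume $n$ is large. Take $b=\max\{1,\lceil\kappa\log_2(n/k)\rceil\}$ and $\varepsilon=2^{-b}$. Then
$$\varepsilon\asymp(k/n)^\kappa,\qquad k\varepsilon^{-1/\gamma_\circ}\asymp n\varepsilon^2,\qquad N\ge Kb.$$
For large $c_2$, Theorem 1 bounds the approximation error by $C\varepsilon\log^{3/2}n$. Lemma 4 gives $V\le Cn\varepsilon^2\log^{14}n$. Apply Theorem 2 with $\ell=2N$. The second term is at most $C\varepsilon\log^9n$, and the third is at most $C/n$. ∎

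### A.4 Proof of Theorem 4

Write $\beta=\beta^\star$. The covariates are i.i.d. uniform, $g\equiv1$, and $\mu'$ is uniform. Only the first coordinate $x_t$ of $\mathbf x_t$ is used. We construct two families of models that share one design.

**Step 1: The hidden dynamics.** Call the state coordinates *registers*. Each is updated from $x_t$, $\mathbf u_t$ and the previous values of other registers. Let $m\ge1$ and $j\ge0$ be integers with $4m2^j\le k$. There are three groups of registers, and all remaining registers are zero.

- A *delay line* of $m$ registers stores the last $m$ covariates.
- There are $2^j$ *sources*, indexed by $\omega\in\{0,1\}^j$. Each reads the delay line, uses at most $2m$ registers, and has an output register $o_\omega$.
- A binary *selection tree* of depth $j$ has these outputs as leaves. An internal node is updated to $\chi_0(x_t)z_{\rm left}+\chi_1(x_t)z_{\rm right}$.

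Here $\chi_0$ and $\chi_1$ are smooth, take values in $[0,1]$, and are supported in $(0,1/2)$ and $(1/2,1)$ respectively. Each has squared integral $\vartheta/2$, where $\vartheta=2^{-\eta}$. The root of the tree holds
$$z_t^{\rm out}=\sum_{\omega}o_{\omega,t-j}\prod_{i=1}^j\chi_{\omega_i}(x_{t-i+1}).\tag{A.6}$$

Each source carries $D$ unknown bits, in one of two ways.

*Family I: bits in the transition function.* Take $m=p^\star$, an integer $J\ge1$, $D=J^m$, and uniform $\mu$. Fix a nonzero smooth $1$-Lipschitz function $\zeta:\mathbb R^m\to[0,1]$ supported in $(0,1)^m$. With $\mathbf r$ the content of the delay line, update $o_\omega$ to
$$J^{-\beta}\sum_{\mathbf i\in\{0,\dots,J-1\}^m}\theta_{\omega,\mathbf i}\,\zeta(J\mathbf r-\mathbf i),\qquad\theta_{\omega,\mathbf i}\in\{0,1\}.$$
The summands have disjoint supports. This function is therefore $1$-Lipschitz, and its $\beta$-Hölder norm is bounded independently of $J$. Flipping different bits changes it by orthogonal functions, each of norm
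$$\varsigma=\|\zeta\|_{L_2(\mathbb R^m)}J^{-\beta-m/2}.$$

*Family II: bits in the noise law.* Let $m$ be a power of two, let $J$ be even, and put $D=J^m/2$. Split $[J]^m$ into $D$ pairs. The bits of a source select one vector from each pair. The source owns $m$ noise coordinates, which equal $\mathbf i/J$ with $\mathbf i$ uniform on the selected vectors. These blocks are independent across sources and times.

The source computes the products $u_ir_i$ in $m$ registers. It averages them in a binary tree of $m-1$ further registers. Its output applies the function
$$a\mapsto\tfrac12(2\pi Jm)^{-\beta}\{1+\cos(2\pi Jma)\}$$
to the average. This function is $1$-Lipschitz, and its $\beta$-Hölder norm is bounded independently of $J$ and $m$.

Given the covariates, the mean output is
$$\tfrac12(2\pi Jm)^{-\beta}\Big\{1+\frac1D\sum_{\mathbf i\text{ selected}}\cos(2\pi\,\mathbf i\cdot\mathbf r)\Big\},$$
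where $\mathbf r$ is the content of the delay line at a fixed earlier time. The cosines are orthogonal with squared norm $1/2$. Flipping different bits thus changes the mean by orthogonal functions, each of norm
$$\varsigma=(2\pi Jm)^{-\beta}J^{-m}.$$

In both families, the dependency graph of the registers is acyclic. Every path contains at most $\Lambda=j+2m+2$ registers. Hence $\mathbf z_t$ is a function of $(x_s,\mathbf u_s)_{t-\Lambda<s\le t}$ and is stationary.

**Step 2: The response and the assumptions.** Put $\alpha=e^{-2\Lambda/K}/8$, and let
$$\Psi(\mathbf z,\mathbf v)=v_1,\qquad w(\mathbf z,\mathbf v)=1+\alpha z^{\rm out}(2v_1-1).$$
Given all states and covariates, generate the responses independently with densities $1+\alpha z_t^{\rm out}(2y-1)$ on $[0,1]$. We check that the model lies in $\mathfrak M_k$ once $K$ exceeds a constant depending only on $(\mathcal P,\tau,\eta)$.

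*Assumption 1.* The conditional densities lie in $[1/2,2]$ on $[0,1]$, so $K\ge2/\tau$ suffices.

*Assumption 2.* Each source output uses one component of type $(\beta^\star,p^\star)$. Every other function has depth at most two and is built from smooth functions of at most two variables, with derivatives bounded in terms of $\eta$. After extension to bounded smooth functions, these are components because $p_{\max}\ge2$. Identity components pad the depth to $l$.

*Assumption 3.* Every update is $1$-Lipschitz in the registers, and $g\equiv1$. For $\varphi=R(y\mid\cdot)$, the Lipschitz constant of $P_{\mathbf X}\varphi$ is therefore at most $\alpha\le e^{-\Lambda/K}$. It vanishes for strings of length at least $\Lambda$.

*Assumption 4.* For $i\ge\Lambda$ we have $\boldsymbol\beta(i)=0$. Since the response density is at least $1-\alpha$, each $y_t$ can be coupled to an independent uniform variable that it equals with probability at least $1-\alpha$. Replacing $y_1,\dots,y_{\Lambda-1}$ by these variables makes the future independent of the past. For $i<\Lambda$, this gives
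$$\boldsymbol\beta(i)\le2\Lambda\alpha\le Ke^{-\Lambda/K}\le Ke^{-i/K}.$$

**Step 3: Reduction to testing.** Let $\theta\in\{0,1\}^{2^jD}$ collect all the bits, and let $\mathrm{Ham}$ denote Hamming distance.

All paths from the noise to the root have the same length. Thus $z_t^{\rm out}$ depends on the noise at a single lag, or not at all. Given all covariates, the responses are consequently independent, with densities $1+h_\theta(2y-1)$, where $h_\theta=\alpha\,\mathbb E_\theta(z_t^{\rm out}\mid\mathcal X_t)$.

The products in (A.6) have disjoint supports and are independent of the source outputs that they multiply. It follows that
$$\|h_\theta-h_{\theta'}\|_2^2=\Delta^2\,\mathrm{Ham}(\theta,\theta'),\qquad\Delta^2=\alpha^2(\vartheta/2)^j\varsigma^2.$$

The Kullback–Leibler divergence between response densities with parameters $h$ and $h'$ is at most their $\chi^2$ divergence, which is at most $(h-h')^2$. Put $n'=n2^{-j}\ge1$, and suppose $n'\varsigma^2\le1$. Even if all covariates are revealed, models whose indices differ in one bit then have divergence at most $n\Delta^2\le1$. By Assouad's lemma [Tsybakov, 2009, Theorem 2.12], every estimator $\widehat\theta$ satisfies
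$$\max_\theta\mathbb E_\theta\,\mathrm{Ham}(\widehat\theta,\theta)\ge c\,2^jD.$$
Since $\mathrm{Ham}\le2^jD$, it also satisfies $\max_\theta\mathbb E_\theta\,\mathrm{Ham}(\widehat\theta,\theta)^{1/2}\ge c\sqrt{2^jD}$.

The response distribution function with parameter $h$ is $y-hy(1-y)$ on $[0,1]$. If $q$ and $q'$ are the $\tau$-quantiles for $h$ and $h'$, the density bounds give
$$|h-h'|\,q(1-q)\le2|q-q'|,\qquad q(1-q)\ge\tau(1-\tau)/4.$$
The targets therefore satisfy $\|f_\theta-f_{\theta'}\|_2\ge c\Delta\,\mathrm{Ham}(\theta,\theta')^{1/2}$. Given any estimator $\widetilde f$, let $f_{\widehat\theta}$ be the nearest target, so that $\|f_{\widehat\theta}-f_\theta\|_2\le2\|\widetilde f-f_\theta\|_2$. We conclude that
$$\mathfrak R_{n,k}\ge c\Delta\sqrt{2^jD}=c\,\alpha\vartheta^{j/2}\varsigma\sqrt D\ge c\,e^{-Cm}k^{-\eta}\varsigma\sqrt D.\tag{A.7}$$
The last inequality holds when $K\ge4/(\eta\log2)$, because $2^j\le k$.

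**Step 4: Choice of parameters.** Take the largest $j$ with $4m2^j\le k$. Then $n'\le8mn/k$.

In Family I, let $J=\lceil(n')^{1/(2\beta+m)}\rceil$. Then $n'\varsigma^2\le1$ and
$$\varsigma\sqrt D\ge cJ^{-\beta}\ge c(k/n)^{\gamma^\star/(2\gamma^\star+1)}.$$

In Family II, let $m$ be the largest power of two not exceeding $\min\{k/4,\sqrt{\log n}\}$, and let $J=2\lceil(n')^{1/(2\beta+2m)}\rceil$. Again $n'\varsigma^2\le1$, and
$$\varsigma\sqrt D=\frac{(2\pi m)^{-\beta}}{\sqrt2}J^{-\beta-m/2}\ge e^{-Cm}(n')^{-\frac14-\frac{\beta}{4(m+\beta)}}\ge e^{-Cm}(k/n)^{1/4}n^{-\beta/(4m)}.$$
Finally, $m\le\sqrt{\log n}$ and $1/m\le8/k+2/\sqrt{\log n}$. Substituting into (A.7) proves both bounds. ∎

### A.5 Proof of Theorem 5

Take $N=\lceil2K\log n\rceil$ and $\varepsilon=2^{-b}\asymp(k/n)^{\gamma^\star/(2\gamma^\star+1)}$. Given $\mu$ and $\mu'$, the randomized forecast of Appendix A.1 is determined by $\widehat g,\widehat w,\widehat\Psi,\widehat\Phi$. By Lemma 1(i), these functions are specified by $Ck\varepsilon^{-1/\gamma^\star}\log n$ bits.

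Let $\mathcal F$ contain the function $\mathbb E_*\widehat q$ of the window for each specification that arises from a model in the class. Then $\mathcal F$ is finite and has complexity $V\le Cn\varepsilon^2\log n$. By (A.4) and Jensen's inequality, one of its members is within $C\varepsilon\log^{3/2}n$ of $f_0$. Theorem 2 with $\ell=2N$ gives the result. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

**Step 1: Many lookups in one table.** Consider a fixed table with $S$ entries of $O(b)$ bits each, and $M$ query addresses, where $\log(S+M)=O(b)$. We claim that a circuit of size $O((S+M)b^3)$ and depth $O(b^3)$ answers all the queries.

Create one record for each table entry and each query. A record contains an address, a flag saying whether it holds a value, a value field, and its original position. Initially only the table records hold values.

Sort the records by address, placing each table record before the queries with that address. The network of Batcher [1968] does this in $O(b^2)$ rounds of at most $S+M$ comparisons and exchanges. Each comparison and exchange has size and depth $O(b)$.

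The answer to a query is now the value in the nearest table record to its left. For $i=0,\dots,\lceil\log_2(S+M)\rceil$, let every record without a value copy the flag and value field from the record $2^i$ places to its left.

By induction, before round $i$ a record holds a value exactly when the nearest table record at or to its left is at distance less than $2^i$, and this value is correct. Indeed, a record without a value has the same nearest table record as the record it copies. After the last round, every query is answered. Sorting by original position restores the order and proves the claim.

**Step 2: One component.** Let $h_1\in\mathcal C_p^\beta(K)$. Cover $[-K,K]^p$ by dyadic cubes of side $2^{-\lceil b/\beta\rceil}$, addressed by the leading bits of the coordinates. There are at most $C\varepsilon^{-p/\beta}\le C\varepsilon^{-1/\gamma^\star}$ addresses.

For each cube, tabulate the Taylor coefficients of orders below $\beta$ at its lower corner, rounded to multiples of $\varepsilon$. The resulting polynomial is within $C\varepsilon$ of $h_1$ on that cube.

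To evaluate $h_1$ at a point of $\varepsilon\mathbb Z^p\cap[-K,K]^p$, look up the coefficients, evaluate the polynomial, and round to $\varepsilon\mathbb Z\cap[-K,K]$. The error is at most $C\varepsilon$, and the arithmetic has size and depth $Cb^2$. By Step 1, $M=\varepsilon^{-2}$ evaluations have depth $Cb^3$ and total size
$$C(\varepsilon^{-2}+\varepsilon^{-1/\gamma^\star})b^3\le C\varepsilon^{-1/\gamma_\circ}b^3.$$

**Step 3: Composition.** The function $h$ is a tree of at most $C$ components. Each is bounded by $K$ and is $C$-Lipschitz, because $\beta\ge1$. Truncate the inputs to $b$ digits and replace every component as in Step 2. Induction over the $l$ levels bounds the total error by $C\varepsilon$. The tree and its tables specify $\widehat h$, which proves (i). Connecting the circuits proves (ii). ∎

### B.2 Proof of Lemma 2

Let $B_0$ select the relevant coordinates. Use the first recurrent layer as a shift register, with $B_1$ inserting the current input and $A_1$ shifting the stored inputs. The inputs are nonnegative, so at time $N$ this layer holds the relevant coordinates of the whole window. Set $A_i=0$ for $i\ge2$.

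For $\delta>0$, put $H_\delta(a)=\sigma(a/\delta+1)-\sigma(a/\delta)$. From each stored coordinate $x$, compute
$$r_0=x,\qquad e_i=H_\delta(r_{i-1}-1/2),\qquad r_i=\sigma(2r_{i-1}-e_i),\qquad i\in[b].$$
This takes $O(b)$ layers and width $O(b)$ per coordinate. The function $H_\delta$ equals $1$ on $[0,\infty)$ and $0$ on $(-\infty,-\delta]$. For each fixed $x\in[0,1]$, the $e_i$ are therefore its exact binary digits once $\delta$ is small enough.

On bits, $\mathrm{NOR}(a,a')=\sigma(1-a-a')$, and $\sigma$ carries a bit unchanged to the next layer. The circuit thus takes $O(D)$ layers of width $O(S)$, with at most three nonzero parameters per unit.

The number $a$ represented by the output bits is an affine function of them. Return $\sigma(a+1)-\sigma(a-1)-\sigma(1)$, which lies in $[-1,1]$ for all inputs and times. Pad the depth by carrying these three units forward. The resulting network $f_\delta$ belongs to $\mathcal{SRNN}(W,L,s)$.

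For every window, $f_\delta=G$ for all sufficiently small $\delta$. Dominated convergence gives $\|f_\delta-G\|_2\to0$. ∎

### B.3 Proof of Lemma 3

Since $Q_{\mathbf x}1=g(\cdot,\mathbf x)$, for $\mathbf X=(\mathbf x_1,\dots,\mathbf x_j)$ we have the factorization
$$Q_{\mathbf X}1=\prod_{i=1}^jP_{(\mathbf x_1,\dots,\mathbf x_{i-1})}\,g(\cdot,\mathbf x_i).$$
The $i$th factor is at least $1/K$. By Assumption 3, its Lipschitz constant is at most $Ke^{-(i-1)/K}$. Hence
$$\operatorname{Lip}(\log Q_{\mathbf X}1)\le\frac{K^2}{1-e^{-1/K}}.$$
The unit cube has diameter one in the maximum norm, and $h_{\mathbf X}(\mathbf 0)=1$. Both claims follow. ∎

### B.4 Proof of Lemma 4

Fix the positions of the nonzero parameters. Unroll the network over the $N$ time steps, and write each unit of the linear input layer as $\sigma(a)-\sigma(-a)$. This gives a ReLU network on a fixed acyclic graph, with $O(Ns)$ weights and $O(L+N)$ layers.

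Bartlett et al. [2019] show that such an architecture with $S$ weights and $D$ layers has pseudodimension $O(SD\log S)$. Here this is $O(NsL\log(2Ns))$. By Haussler [1995], a $[-1,1]$-valued class of pseudodimension at most $v\ge1$ has complexity $O(v)$.

The network has at most $3W^2L+W(d+1)$ parameters, so there are at most $(3W^2L+W(d+1)+1)^s$ choices of positions. Taking the union of the corresponding covers proves the lemma. ∎
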